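\documentclass[aps,pre,onecolumn,showkeys]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Enh}{\mathcal{E}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{A sharp limit on the enhancement of population response by an up state in one-dimensional neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A depolarized up state can make a neuronal population respond more strongly to an oscillating signal than to a constant one. We determine the limits of this effect for one-dimensional integrate-and-fire neurons with arbitrary confining membrane dynamics, additive white noise of any strength, an absorbing threshold and no refractory period, when the signal is in the mean input. Let $H$ be the integral of the depolarizing part of the drift between reset and threshold, divided by the diffusion constant. We prove that the ratio of peak gain to static gain is at most $1+C(e^{H/2}-1)$, with an absolute constant $C$, and that bistable neurons attain this bound up to a constant factor. For $H=0$ the impulse response is nonnegative. Hence a neuron that is reset at or above rest, and whose drift at threshold is hyperpolarizing, cannot exceed its static gain without an up state. On any bounded frequency band, neurons with $H=0$ approximate every normalized filter with nonnegative impulse response, and bistable neurons approximate every filter whose step response is nonnegative and relaxes integrably to one.
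\end{abstract}

\keywords{up and down states, linear response, gain bounds}
\maketitle

\textit{Introduction-}
The membrane potential (MP) of many neurons alternates between a level near rest and a depolarized up state \cite{exp}. One way to ask what this state contributes to coding is through the linear response, which describes how the firing rate of a population follows a weak signal in background noise \cite{knight}, and which can be measured \cite{kondgen}.

The linear response is known in closed form for the leaky integrate-and-fire (LIF) neuron \cite{lif} and for a piecewise linear model of spike initiation \cite{weiwolf}. For other one-dimensional models there are high frequency asymptotics \cite{fourcaud}, numerical schemes \cite{richardson} and spectral representations \cite{mattia,falorsi}. Wei, Wolf and Wang \cite{www} solved a bistable model with three linear pieces. They found that the transmission function develops a peak as the up state appears, and that in their parameter scans the peak grows with the occupancy of the up state. A solvable example cannot show whether the up state is necessary, or how large its effect can be. General fluctuation-response inequalities \cite{dechant} bound the gain by the power spectrum, but do not compare it with the static gain. To our knowledge, no such comparison has been available for general membrane dynamics and noise strength. Here we give one, show that it is optimal up to a constant factor, and describe the filters that can be realized with and without an up state.

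\textit{Model description-}
With the membrane time constant as the unit of time, the MP obeys
\begin{equation}\label{lge}
\dot v=f(v)+\mu+\sigma\eta(t),
\end{equation}
where $\eta$ is Gaussian white noise of unit intensity. At the absorbing threshold $v_b$ the neuron fires and is reset at once to $v_r<v_b$. There is no refractory period, as in the figures of Ref.~\cite{www}. We write $F=f+\mu$ and $D=\sigma^2/2>0$. We assume only that $F$ is measurable and locally bounded on $(-\infty,v_b]$, and that $\liminf_{v\to-\infty}F(v)>0$. Below, a \emph{neuron} means any such model.

We call a neuron \emph{monostable} if $F$ is continuous, has exactly one zero, and $F(v_b)<0$. We call it \emph{bistable} if $F$ is continuous, has exactly three zeros, all below $v_b$, has the sign pattern $+,-,+,-$, and $v_r$ is the middle zero. This is the arrangement in the figures of Ref.~\cite{www}. The parameter that controls the response is
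\begin{equation}\label{H}
H=\frac1D\int_{v_r}^{v_b}\max\{F(v),0\}\,dv .
\end{equation}
For a bistable neuron, $H$ is the depth of the up state below the barrier that separates it from the down state, in units of $D$.

A signal $\mu\to\mu+\varepsilon e^{st}$ changes the rate to $\nu_0+\varepsilon\nu_1(s)e^{st}$ at first order. We define the normalized response and the \emph{enhancement} by
\begin{equation}
G(s)=\frac{\nu_1(s)}{\nu_1(0)},\qquad \Enh=\sup_{\omega\in\mathbb R}|G(i\omega)|\ge1 .
\end{equation}
The impulse response and the step response have Laplace transforms $G(s)$ and $G(s)/s$.

\textit{The Fokker-Planck equation and linear response-}
Let $x=(v_b-v)/\sqrt D\ge0$ be the distance from threshold, let $\ell$ be its value at reset, and put $b(x)=F(v)/\sqrt D$. Then $H=\int_0^\ell b_+$, where $b_+=\max\{b,0\}$. The density satisfies
\begin{equation}
\partial_tP=(P'+bP)'+\nu(t)\delta(x-\ell),\qquad P(0,t)=0,\qquad \nu(t)=P'(0,t).
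\end{equation}
Define
\begin{equation}
\rho(x)=e^{\int_0^xb},\qquad R(x)=\int_0^{\min\{x,\ell\}}\rho,\qquad W(x)=\int_x^\infty\frac1\rho,\qquad q=\frac R\rho .
\end{equation}
Both $1/\rho$ and $W$ decay at least exponentially. The stationary density is $\nu_0q$, and $q'=1-bq$ on $(0,\ell)$.

For $\mathrm{Re}\,s\ge0$ let $\phi(x,s)$ be the Laplace transform of the first passage time from $x$ to $0$. It is the bounded solution of $\phi''-b\phi'=s\phi$ with $\phi(0)=1$. Put $j=-\phi'/\rho$, so that $j'=-s\phi/\rho$. Then $j$ has a limit at infinity, and the limit is zero because $\phi$ is bounded. Hence
\begin{equation}\label{energy}
j(x)=s\int_x^\infty\frac\phi\rho,\qquad
\bar\phi(x)j(x)=\int_x^\infty\Big(\rho|j|^2+s\frac{|\phi|^2}\rho\Big).
\end{equation}
For $s\ne0$ it follows that $\phi$ and $j$ have no zeros and that $|\phi|$ strictly decreases.

The first-order density solves
\[
sP_1=(P_1'+bP_1)'+\nu_1\delta(x-\ell)+\nu_0q'/\sqrt D .
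\]
Multiplying by $\phi$ and integrating by parts gives the usual adjoint form of the response (compare \cite{lif,mattia}):
\begin{equation}\label{chi}
\nu_1(s)=\frac{\nu_0}{\sqrt D}\,\chi(s),\qquad
\chi(s)=\frac{\int_0^\infty Rj}{1-\phi(\ell)}=\frac{\int_0^\infty Rj}{\int_0^\ell\rho j}.
\end{equation}
We have $|j/s|\le W$, and $j/s\to W$ as $s\to0$. So $\chi$ is analytic for $\mathrm{Re}\,s>0$ and continuous for $\mathrm{Re}\,s\ge0$, with
\begin{equation}\label{static}
\chi_0\equiv\chi(0)=\frac1T\int_0^\infty RW,\qquad T=\int_0^\ell\rho W=\frac1{\nu_0}.
\end{equation}

\textit{Response without an up state-}
We first consider a drift that never depolarizes the neuron above its reset.

\begin{theorem}\label{t1}
If $H=0$, then $G(s)=\int_{[0,\infty)}e^{-st}K(dt)$ for a probability measure $K$. In particular the step response is nondecreasing and $\Enh=1$.
\end{theorem}

Suppose that $F$ is continuous and $F(v_b)<0$. By Theorem~\ref{t1}, if $\Enh>1$ at some noise strength, then $F$ passes from positive to negative values between reset and threshold. If the reset is at or above the resting potential, this is a second potential well. Under these conditions an up state is therefore necessary for enhancement.

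\textit{Proof.}
Take $s>0$. We use the following facts \cite{ssv}. A function is completely monotone (CM) exactly when it is the Laplace transform of a positive measure. Products, positive mixtures and finite pointwise limits of CM functions are CM. A Bernstein function is a nonnegative function with CM derivative. Positive mixtures of Bernstein functions are Bernstein, and $e^{-\Phi}$ is CM when $\Phi$ is Bernstein. Finally, if $M(s)=\int_{[0,\infty)}m(d\lambda)/(s+\lambda)$ with $m$ positive and nonzero (a Stieltjes function), then $1/M$ and $sM$ are Bernstein.

For $a\ge0$, consider the diffusion with generator $\partial_x^2-b\,\partial_x$, reflected at $a$ and without reset. Its transition density from $a$ to $y$, relative to $dy/\rho$, has Laplace transform $\phi(y)/j(a)$. This density has the eigenfunction expansion $\int e^{-\lambda t}u(y,\lambda)\,m_a(d\lambda)$ \cite{im}. Here $m_a$ is a positive measure on $[0,\infty)$, and
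\[
u''-bu'=-\lambda u,\qquad u(a)=1,\qquad u'(a)=0 .
\]
Let $a<\ell$. Since $b\le0$ almost everywhere on $(a,\ell)$, the Sonin-P\'olya argument \cite{szego} gives
\[
(\lambda u^2+u'^2)'=2bu'^2\le0 .
\]
Thus $|u(\ell,\lambda)|\le1$ for $\lambda>0$, and $u\equiv1$ for $\lambda=0$. It follows that
\[
Z_a=\frac{\phi(a)}{j(a)}=\int\frac{m_a(d\lambda)}{s+\lambda}\quad(a\ge0),\qquad
M_a=\frac{\phi(a)-\phi(\ell)}{j(a)}=\int\frac{1-u(\ell,\lambda)}{s+\lambda}\,m_a(d\lambda)\quad(a<\ell)
\]
are Stieltjes functions. By logarithmic differentiation in $x$, for $x<\ell$,
\[
\Gamma(x,s)\equiv\frac{\phi(x)-\phi(\ell)}{1-\phi(\ell)}
=\exp\Big(-\int_0^x\frac{\rho(a)}{M_a(s)}\,da\Big),
\]
so $\Gamma(x,\cdot)$ is CM. Dividing by $\ell-x$ and letting $x\uparrow\ell$ shows that $j(\ell)/(1-\phi(\ell))$ is CM. For $x>\ell$, the ratio $j(x)/j(\ell)=\exp(-\int_\ell^x sZ_a\,da/\rho(a))$ is also CM. An integration by parts in Eq.~(\ref{chi}) gives
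\[
\chi(s)=\int_0^\ell q'(x)\Gamma(x,s)\,dx+R(\ell)\frac{j(\ell)}{1-\phi(\ell)}\int_\ell^\infty\frac{j(x)}{j(\ell)}\,dx .
\]
Because $q'=1-bq\ge1$, the function $\chi$ is CM. Its representing measure has mass $\chi_0$, and the representation extends to $\mathrm{Re}\,s\ge0$ by analyticity and continuity. \qed

\textit{Largest enhancement of linear response by the up state-}
Our main result is that the largest possible enhancement is the square root of the Arrhenius factor $e^H$, up to constant factors.

\begin{theorem}\label{t2}
There is an absolute constant $C$ such that every neuron satisfies
\begin{equation}\label{main}
\Enh\le1+C\,(e^{H/2}-1).
\end{equation}
Every neuron also satisfies $\Enh\le1300\,e^{H/2}$. Conversely, for each sufficiently large $H$ there is a bistable neuron with this value of $H$ and with $\Enh>\frac13e^{H/2}$.
\end{theorem}

The proof is in Secs.~A--D of the Supplemental Material. The upper bound is independent of the firing rate, of the hyperpolarizing part of the drift, and of the dynamics below the reset.

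The neurons that attain it show where the exponent comes from. The up state is an almost flat plateau of unit width next to the threshold. Behind it lie a barrier of height $H$ and small width $d$, and then a deep, narrow down state. Passage over the barrier limits the stationary rate, and Eq.~(\ref{static}) gives $\chi_0\approx d/2+1/(2de^H)$ for $e^{-H}\ll d\ll1$. Neurons already on the plateau form a reservoir, which responds with $|\chi|$ of order one at frequencies comparable to its emptying rate. The ratio is largest at $d=e^{-H/2}$.

In this construction the down state can be made as deep as we like, so the occupancy ratio $P_0^{up}/P_0^{down}$ of Ref.~\cite{www} can be arbitrarily small while $\Enh>\frac13e^{H/2}$. The trend found there therefore does not extend to a general bound on enhancement in terms of this ratio.

\textit{Filters realized with and without an up state-}
The sign conditions on the response are the only restrictions on its shape, in the following sense.

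\begin{theorem}\label{t3}
The step response of every neuron is nonnegative. Moreover, let $\Omega,\epsilon>0$.

(a) For every probability measure $K$ on $[0,\infty)$ there is a monostable neuron with $H=0$ such that
\[
\Big|G(i\omega)-\int e^{-i\omega t}K(dt)\Big|<\epsilon\qquad\text{for }|\omega|\le\Omega .
\]

(b) For every function $S\ge0$ with $S-1\in L^1(0,\infty)$ there is a bistable neuron such that
\[
\Big|G(i\omega)-1-i\omega\int_0^\infty e^{-i\omega t}(S(t)-1)\,dt\Big|<\epsilon\qquad\text{for }|\omega|\le\Omega .
\]
\end{theorem}

The filter in (b) is the one with step response $S$. The proof is in Sec.~E. Taking $K=(\delta_0+\delta_1)/2$ in (a) gives a transmission function close to $|\cos(\omega/2)|$. So a local maximum of the transmission function can occur without an up state. In the setting described after Theorem~\ref{t1}, it is a maximum above the static gain that requires one.

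\textit{Discussion-}
Within the model class (\ref{lge}), a measured enhancement $\Enh$ implies $H\ge2\ln[1+(\Enh-1)/C]$, whatever the form of the membrane currents. The bound also applies to networks coupled through the mean input, whose linear stability is governed by the response function \cite{mattia,caceres}. With coupling strength $J_s$ and a probability distribution $\kappa$ of delays, a neutral oscillatory mode requires $J_s\nu_1(i\omega)\int e^{-i\omega t}\kappa(dt)=1$. This is impossible unless the static loop gain $|J_s\nu_1(0)|$ is at least $[1+C(e^{H/2}-1)]^{-1}$.

The results have several limits. The parameter $H$ counts all depolarizing drift above the reset. It is positive for a LIF neuron reset below rest and for models with an explicit spike upstroke, so Theorem~\ref{t1} does not cover these. A long refractory period $\tau_r$ produces enhancement on its own: the denominator in Eq.~(\ref{chi}) becomes $1-\phi(\ell)e^{-s\tau_r}$, which sends $\chi_0$ to zero as $\tau_r\to\infty$ but has modulus at most $2$ at every frequency. Our upper constants are not optimized, and the constructed neurons have steep drifts and low firing rates. We do not know whether $\Enh=1$ persists for all $H$ below some universal positive value.

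\section*{Supplemental Material}

\textit{A. The exponential bound-}
Fix $s=i\omega$ with $\omega>0$; negative frequencies follow by conjugation. Put
\[
p=|\phi|,\qquad g=|j|,\qquad h(x)=\int_0^{\min\{x,\ell\}}b_+,
\]
\[
\Delta=|1-\phi(\ell)|,\qquad \delta=\sqrt{1-p(\ell)^2},\qquad L=\int_0^\ell\rho g,\qquad I=\int_0^\infty Rg .
\]
Thus $L$ is the length of the curve $\phi([0,\ell])$, $\Delta$ is its chord, and $|\chi(i\omega)|\le I/\Delta$. We shall prove
\begin{equation}\label{strong}
I/\Delta\le1300\,e^{H/2}\chi_0 .
\end{equation}
The parameter $H$ enters only through
\begin{equation}\label{growth}
\rho(y)\le\rho(x)\,e^{h(y)-h(x)}\qquad(0\le x\le y\le\ell).
\end{equation}

By Eq.~(\ref{energy}), $\bar\phi j=A+iB$, where $A=\int_x^\infty\rho g^2>0$ and $B=\omega\int_x^\infty p^2/\rho>0$. Hence
\begin{equation}\label{der}
(p^2)'=-2\rho A,\qquad(\arg\phi)'=-\rho B/p^2,\qquad(g^2)'=-2\omega B/\rho .
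\end{equation}
The Cauchy-Schwarz inequality in the first formula of Eq.~(\ref{energy}) gives $g^2\le\omega WB$. Therefore $g'/g\le-1/(\rho W)=W'/W$, so both $\gamma=g/W$ and $g$ are nonincreasing.

Integrating the first formula of Eq.~(\ref{der}) gives $\delta^2=2\int_0^\infty R\rho g^2$. For $x\le\ell$, monotonicity of $g$ gives $Rg\le\int_0^x\rho g$ and $R^2g^2\le2\int_0^xR\rho g^2$. Consequently
\begin{equation}\label{basic}
\int_0^\ell R\rho g^2\le\tfrac12\min\{\delta,L\}^2,\qquad RB\le Rg\le\delta\quad\text{on }[0,\ell].
\end{equation}

\begin{lemma}\label{l1}
Let $y\le\ell$. Suppose that $V>0$ and $V'=-w/\rho$ on $[0,y]$, where $w$ is continuous and positive and $\max w\le2\min w$. Then
\[
\int_0^y\rho V\le(2h(y)+4)\max_{[0,y]}RV .
\]
\end{lemma}

\textit{Proof.}
Use $R$ as the variable. The integral is $\int V\,dR$, and $-dV/dR=w/\rho^2$. Let $z=\max RV$. If $V>V(0)/2$ throughout, the integral is at most $V(0)R(y)\le2z$.

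Otherwise let $V=V(0)/2$ at $R=R_*$. The integral up to $R_*$ is at most $V(0)R_*\le2z$. At some earlier point, $-dV/dR=V(0)/(2R_*)$. By Eq.~(\ref{growth}), $-dV/dR\ge e^{-2h(y)}V(0)/(4R_*)$ for all $R\ge R_*$. Since $V$ stays positive, $R(y)\le(1+2e^{2h(y)})R_*$. Using $V\le z/R$, the rest of the integral is at most $z(2h(y)+\ln3)$. \qed

Choose $c\in(0,\ell)$ such that $\int_0^c\rho W=T/2$. The next lemma bounds the static gain from below, and is the source of the exponent $1/2$.

\begin{lemma}\label{l2}
The quantity $X=\int_0^cq\,e^h$ satisfies $X\le2e^H\chi_0^2$.
\end{lemma}

\textit{Proof.}
Let $\rho^*=\max_{[c,\ell]}\rho$. For $x\le c$, Eq.~(\ref{growth}) gives $\rho(x)\ge\rho^*e^{h(x)-H}$. Thus
\[
\int_0^cRW\ge W(c)\rho^*e^{-H}X .
\]
For $c\le x\le\ell$ put $m(x)=\int_c^x\rho W$. Then $m\le W(c)R$ and $m'\le\rho^*W$, so
\[
\int_c^\ell RW\ge\frac{\int_c^\ell mm'}{W(c)\rho^*}=\frac{T^2}{8W(c)\rho^*}.
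\]
The sum of the two left sides is at most $\chi_0T$, and its square is at least four times their product. Hence $\chi_0^2\ge e^{-H}X/2$. \qed

Now split $I$ at $c$. With $Q=\int_0^cq$, the Cauchy-Schwarz inequality and Eq.~(\ref{basic}) give
\[
\int_0^cRg\le\min\{\delta,L\}\sqrt{Q/2}.
\]
Put $\Lambda=\gamma(c)T/2$. Monotonicity of $\gamma$ gives
\begin{equation}\label{half}
\int_c^\infty Rg\le2\chi_0\Lambda,\qquad\int_c^\ell\rho g\le\Lambda\le\int_0^c\rho g .
\end{equation}
On $[0,c]$ we have $\gamma(c)RW\le Rg\le\delta$, so Lemma~\ref{l1} with $V=W$ gives $\Lambda\le(2H+4)\delta$. Using also $Q\le X$ and Lemma~\ref{l2}, we obtain
\begin{equation}\label{two}
I\le(e^{H/2}+2)\chi_0L,\qquad I\le\delta\big[\sqrt{Q/2}+4(H+2)\chi_0\big].
\end{equation}

\emph{Case $L\le1/2$.}
Here $|1-\phi|\le1/2$ on $[0,\ell]$. By Eq.~(\ref{der}), $\arg\phi\in[-\pi/6,0]$, and so $\arg j\in[-\pi/6,\pi/2]$. Therefore
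\[
\Delta\ge\mathrm{Re}\Big(e^{-i\pi/6}\int_0^\ell\rho j\Big)\ge L/2 .
\]
The first bound in Eq.~(\ref{two}) proves Eq.~(\ref{strong}).

\emph{Case $L>1/2$.}
The curve may now wind around the origin and return close to $1$. We show that this uses up part of $H$. Choose $y\in(0,c)$ with $\int_0^yq=Q/2$. We claim that
\begin{equation}\label{wind}
1/\delta\le24\,(h(y)+2).
\end{equation}
This is clear if $\delta\ge1/16$. Otherwise $p\ge p^2>255/256$ on $[0,\ell]$. From $pg\le A+B$ we get $\rho g\le-p'+\rho B/p$. By Eq.~(\ref{half}), $\int_0^c\rho g\ge L/2>1/4$. Thus
\[
\int_0^c\rho B>\frac{63}{256}\cdot\frac{255}{256}>0.245 .
\]
For $x\le\ell$, integration by parts gives
\[
\int_0^x\rho B=R(x)B(x)+\omega\int_0^xq\,p^2 .
\]
At $x=c$, since $RB\le\delta<1/16$, this yields $\omega Q>0.18$. At $x=y$ it then yields $\int_0^y\rho B>\frac{255}{256}\cdot0.09>1/12$. Lemma~\ref{l1} with $V=B$ and $w=\omega p^2$ gives $1/12\le(2h(y)+4)\delta$, which is Eq.~(\ref{wind}).

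Since $X\ge e^{h(y)}Q/2$, Lemma~\ref{l2} gives $Q/2\le2e^{H-h(y)}\chi_0^2$. Also $\Delta\ge1-p(\ell)\ge\delta^2/2$. The second bound in Eq.~(\ref{two}) now gives
\[
\frac I{\Delta\chi_0}\le48(h(y)+2)\Big[\sqrt2\,e^{(H-h(y))/2}+4(H+2)\Big]
\le\Big(96\sqrt2+\frac{3072}e\Big)e^{H/2}.
\]
We used $(z+2)e^{-z/2}\le2$ and $(z+2)^2e^{-z/2}\le16/e$ for $z\ge0$. The last constant is below $1300$, which proves Eq.~(\ref{strong}). The two cases also show that
\begin{equation}\label{chord}
\min\{1,L\}\le2\cdot72^2\,\Delta\qquad\text{if }H\le1 .
\end{equation}

\textit{B. Shallow up states-}
For $H\ge1$, Eq.~(\ref{strong}) implies Eq.~(\ref{main}). Let $H\le1$ and interpolate by $b_\theta=b-(1-\theta)h'$, $0\le\theta\le1$. The drift $b_\theta$ has parameter $\theta H$, so Theorem~\ref{t1} applies at $\theta=0$. All quantities except $h$ and $H$ now refer to $b_\theta$, and a dot denotes $\partial_\theta$.

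On $[\ell,\infty)$, the functions $\phi$ and $q$ depend on $\theta$ only through constant factors. So they are smooth in $\theta$, and we may differentiate under the integrals. The function $\dot\phi$ is the unique bounded solution of
\[
\dot\phi''-b_\theta\dot\phi'-i\omega\dot\phi=h'\phi',\qquad\dot\phi(0)=0 .
\]
Let $\psi$ solve the homogeneous equation with $\psi(0)=0$ and $\psi'(0)=1$. Variation of constants gives
\begin{equation}\label{var}
\dot\phi(x)=\phi(x)\int_0^x\alpha h'-\psi(x)\int_x^\infty(1-\alpha)\frac{\phi'}{\psi'}h',\qquad
\alpha=\frac{-\phi'/\phi}{\psi'/\psi-\phi'/\phi}.
\end{equation}
The same formula holds for $\dot\phi'$, with the prefactors replaced by $\phi'(x)$ and $\psi'(x)$.

We have $\bar\psi\psi'/\rho=\int_0^x(|\psi'|^2+i\omega|\psi|^2)/\rho$. So $\psi'/\psi$ lies in the first quadrant, as does $-\phi'/\phi$. Hence $|\alpha|\le1$ and $|1-\alpha|\le1$. Also
\[
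(|\psi'/\rho|^2)'=\frac{2\omega}\rho\,\mathrm{Im}\frac{\bar\psi\psi'}\rho\ge0,
\]
so $|\phi'/\psi'|=g/|\psi'/\rho|$ is nonincreasing. Equation~(\ref{var}) therefore gives $|\dot\phi'|\le H|\phi'|$ and $|\dot\phi(\ell)|\le H$. Integrating the first of these bounds gives also $|\dot\phi(\ell)|\le HL$.

From $q(x)=\int_0^{\min\{x,\ell\}}\rho(z)\,dz/\rho(x)$ we get $|\dot q|\le Hq$. Differentiating $\chi=-\int_0^\infty q\phi'/(1-\phi(\ell))$ and using Eqs.~(\ref{strong}) and (\ref{chord}),
\[
|\dot\chi(i\omega)|\le\frac{HI}\Delta\Big(2+\frac{\min\{1,L\}}\Delta\Big)\le C_1H\chi_0(\theta),
\]
where $C_1$ is an absolute constant.

Both integrals in Eq.~(\ref{static}) are superpositions of ratios $\rho(z)/\rho(x)$, $z<x$, with positive weights independent of $\theta$. Relative to $\theta=1$, each ratio is multiplied by a factor in $[1,e^H]$. Thus $\chi_0(\theta)\le e^H\chi_0(1)$. Integrating over $\theta$ and using Theorem~\ref{t1} at $\theta=0$, we obtain
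\[
\Enh\le e^H(1+C_1H)\le1+e(1+C_1)H .
\]
Since $H\le2(e^{H/2}-1)$, this proves Eq.~(\ref{main}).

\textit{C. Attaching a deep down state-}
For measurable $\rho>0$ on $[0,\ell]$ with $\ln\rho$ bounded, define
\begin{equation}\label{red}
\chi_\rho(s)=\frac{\int_0^\ell RJ}{\int_0^\ell\rho J},\qquad(\rho J')'=s\rho J,\quad J(\ell)=1,\quad(\rho J')(\ell)=0 .
\end{equation}
The denominator is $R(\ell)$ at $s=0$. For $s=i\omega\ne0$ it is $-(\rho J')(0)/s$, which is nonzero because the Neumann problem has only real eigenvalues. By continuous dependence for linear differential equations, $\chi_\rho(i\omega)$ is continuous under bounded almost everywhere convergence of $\ln\rho$, uniformly for bounded $\omega$.

\begin{lemma}\label{l3}
Let $b$ be continuous on $[0,\ell]$ with $b(\ell)\le0$. It has continuous extensions $b_n$, each defining a neuron, which are negative on $(\ell,\ell+1/n)$ and positive on $(\ell+1/n,\infty)$, and for which $\chi(i\omega)\to\chi_\rho(i\omega)$ uniformly for bounded $\omega$.
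\end{lemma}

\textit{Proof.}
Choose $b_n$ with these signs, so negative that $\int_\ell^{\ell+1/n}1/\rho\ge n$, and with $b_n\ge n$ beyond $\ell+2/n$. Let $\omega>0$. Beyond $\ell+2/n$ we have $W\le-W'/n$. Since $g/W$ is nonincreasing,
\[
\int_\ell^\infty\frac g{g(\ell)}\le\int_\ell^\infty\frac W{W(\ell)}\le\frac3n .
\]
Some $x\in[\ell,\ell+1/n]$ has $p(x)^2\le B(\ell)/(\omega n)$. Also $|\phi(\ell)-\phi(x)|^2\le\rho(\ell)A(\ell)/n$, by the Cauchy-Schwarz inequality. Hence
\[
p(\ell)^2\le\frac2n\Big(\frac{B(\ell)}\omega+\rho(\ell)A(\ell)\Big).
\]
As $A,B\le pg$, it follows that $\omega p(\ell)/g(\ell)\le2(1+\omega\rho(\ell))/n$.

On $[0,\ell]$, the function $J_n=j/j(\ell)$ solves the differential equation in Eq.~(\ref{red}), with $J_n(\ell)=1$ and $(\rho J_n')(\ell)=-i\omega\phi(\ell)/j(\ell)\to0$. Thus $J_n\to J$ uniformly on $[0,\ell]$ and for bounded $\omega$. The claim follows from Eq.~(\ref{chi}), and at $\omega=0$ by continuity. \qed

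\textit{D. Attainment of the bound-}
Let $d=e^{-H/2}$ and $\ell=1+d$. Take $\rho=1$ on $[0,1)$ and $\rho=d^{-2}$ on $[1,\ell]$. Then $R(\ell)=1+1/d$ and $\int_0^\ell R=1+d$, so $\chi_\rho(0)=d$.

With $k=\sqrt s$, we have $J=\cosh k(\ell-x)$ on $[1,\ell]$, and on $[0,1]$
\[
J=\cosh(kd)\cosh k(1-x)+d^{-2}\sinh(kd)\sinh k(1-x).
\]
As $H\to\infty$, it follows that $d\int_0^\ell\rho J\to\cosh k$ and $d\int_0^\ell RJ\to k^{-1}\sinh k-1$. Hence
\[
\chi_\rho(s)\to\frac{\tanh k}k-\frac1{\cosh k}.
\]
At $s=i\pi^2/2$, where $k=\pi(1+i)/2$, the real part of this limit is $\pi^{-1}\coth(\pi/2)>0.34$. So $|\chi_\rho(s)|/\chi_\rho(0)>\frac13e^{H/2}$ for all large $H$.

Fix such an $H$. For small $\zeta>0$ choose a continuous $b$ on $[0,\ell]$ with $-\zeta<b<0$ on $[0,1-\zeta)$, $b>0$ on $(1-\zeta,\ell)$ and $b(\ell)=0$. Require also that $\int_0^\ell b_+=H$ and $\int_1^\ell b<\zeta$. As $\zeta\to0$, the function $\int_0^xb$ converges boundedly and almost everywhere to the $\ln\rho$ above. For small $\zeta$ and large $n$, Lemma~\ref{l3} gives a bistable neuron with $\Enh>\frac13e^{H/2}$. This completes the proof of Theorem~\ref{t2}. \qed

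In this construction $q$ is independent of $n$ on $[0,\ell]$, while $q(\ell+1/n)\ge n^2R(\ell)$. This proves the statement about occupancy in the main text.

\textit{E. Realizable filters-}
For $x<y$, a path from $y$ must pass through $x$ before reaching threshold. So $(\phi(x)-\phi(y))/s$ is the Laplace transform of a nonnegative difference of distribution functions, and $j/s$ is CM. The function $1/(1-\phi(\ell))=\sum_{n\ge0}\phi(\ell)^n$ is CM as well. By Eq.~(\ref{chi}), $\chi/s$ is CM, which is the first statement of Theorem~\ref{t3}.

The two constructions use familiar weak-noise mechanisms. In (a) the impulse response is the speed along an escape path, as in the logarithmic susceptibility of Ref.~\cite{dykman}. In (b) the step response is the inverse speed along a relaxation path, as in phase response theory \cite{brown}.

In both, we choose a positive $C^1$ function $\beta$ on an interval $[0,y_1]$, and put
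\[
t(y)=\int_0^y\frac{dz}{\beta(z)},\qquad\ell=\frac{y_1}\zeta,\qquad y=\zeta x .
\]
Consider the diffusion with generator $\zeta^2\partial_y^2-\beta\partial_y$. As $\zeta\to0$, it reaches $0$ before $y_1$ with probability tending to one, and the passage time tends to $t(y)$ in probability. This small-noise law of large numbers \cite{fw} is uniform for starting points $y$ in compact subsets of $[0,y_1)$. All limits below are uniform for $s=i\omega$ with $|\omega|\le\Omega$.

\emph{Proof of (a).}
Weak convergence of probability measures implies locally uniform convergence of their Fourier transforms. So we may assume that $K$ is carried by an interval $[0,t_1]$ and has a positive $C^1$ density there. Put $y(t)=K([0,t])$, $\beta(y(t))=y'(t)$ and $y_1=1$. Take $b(x)=-\beta(\zeta x)/\zeta$.

By Eq.~(\ref{red}), $J''+bJ'=sJ$ and $J'(\ell)=0$. So $J(x)/J(0)$ is the Laplace transform of the passage time of the diffusion above, reflected at $y_1$. It is bounded by one and tends to $e^{-st(y)}$. The probability measure $\rho\,dx/R(\ell)$ on $[0,\ell]$ concentrates at $y=0$, and $R/R(\ell)\to1$ for $y>0$. Therefore
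\[
\zeta\chi_\rho(s)\to\int_0^1e^{-st(y)}\,dy=\int e^{-st}K(dt).
\]
Lemma~\ref{l3} now gives the required monostable neuron with $H=0$.

\emph{Proof of (b).}
By approximation in $L^1$, we may assume that $S$ is positive, $C^1$, and equal to $1$ for $t\ge t_1$. Put $y(t)=\int_0^t1/S$, $\beta(y(t))=1/S(t)$ and $y_1=y(t_1)$. Take $b(x)=\beta(\zeta x)/\zeta$.

The function $\phi_*(x)=\int_x^\ell\rho J\big/\int_0^\ell\rho J$ solves $\phi_*''-b\phi_*'=s\phi_*$, with $\phi_*(0)=1$ and $\phi_*(\ell)=0$. It is the Laplace transform of the passage time of the diffusion above, killed at $y_1$. Hence $|\phi_*|\le1$ and $\phi_*\to e^{-st(y)}$. Integration by parts gives $\chi_\rho=\int_0^\ell q'\phi_*$.

We have $q\le\zeta/\min\beta$, and $q/\zeta\to1/\beta(y)$ locally uniformly for $y>0$. From $(\rho q')'=-\rho b'q$ and $q'(0)=1$,
\[
q'(x)=\frac1{\rho(x)}-\int_0^x\frac{\rho(z)}{\rho(x)}\,\beta'(\zeta z)\,q(z)\,dz .
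\]
The first term, divided by $\zeta$, has total mass tending to $1/\beta(0)$ and concentrates at $y=0$. The second term, with its sign and divided by $\zeta^2$, is uniformly bounded and tends to $(1/\beta)'(y)$ for $y>0$. By dominated convergence,
\[
\frac{\chi_\rho(s)}\zeta\to S(0)+\int_0^{t_1}e^{-st}S'(t)\,dt=1+s\int_0^\infty e^{-st}(S(t)-1)\,dt .
\]
Fix a small $\zeta$. Modify $b$ near the two ends of $[0,\ell]$, by an arbitrarily small amount in $L^1$, so that it is continuous, starts negative, has exactly one interior zero, is positive from there up to $\ell$, and vanishes at $\ell$. This changes $\chi_\rho$ arbitrarily little. Lemma~\ref{l3} then gives the required bistable neuron. \qed

\end{document}
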